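# How Random Must the Excitation Be? Seed Length and Period Bounds for Identifying Linear Systems with Nonlinear Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2023) proved that least squares identifies a linear system under any policy that keeps the trajectory bounded, provided that i.i.d. excitation is added to the input. We study how far the i.i.d. requirement can be weakened. Suppose the process noise has a bounded density, and let $V$ be the density bound times the volume of the state constraint set. A memoryless nonlinear policy can use the plant as a memory with about $V$ states and cancel the excitation.

With $n\ge2$ states and $m\ge2$ inputs, every bounded excitation generated from at most $\log_2(V/\delta)-10$ random bits is defeated in this way by some plant and time-varying policy: every estimator has a non-vanishing error with probability at least $\delta$. Conversely, a non-explicit binary excitation with $\log_2(V/\delta)+\log_2(n+m+\log_2V)+O(1)$ bits recovers the rate of Li et al. under all memoryless policies with bounded trajectories, at every sufficiently long horizon. For $n,m\ge2$ and $n+m\le\log_2V$, this length is optimal up to $O(\log\log\log V)$ bits among binary excitations that retain a constant fraction of their power. Under time-invariant memoryless policies, a deterministic periodic excitation suffices, and the required period is $V$ up to dimensional and logarithmic factors. Under history-dependent policies, the rate $T^{-1/2}$ requires $\Omega(T)$ bits.

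## 1. Introduction

We study the identification of a linear system $x_{t+1}=A_*x_t+B_*u_t+w_t$ from one closed-loop trajectory. The input is $u_t=\tilde u_t+\eta_t$, where $\tilde u_t$ comes from a feedback policy and $\eta_t$ is an excitation signal. Li et al. (2023) showed that if $\eta_t$ is i.i.d., least squares converges at rate $T^{-1/2}$ under every policy with bounded states and inputs. This covers safe controllers such as robust model predictive control (RMPC), and it suggests that nonlinear policies are no harder to handle than linear ones.

The excitation used in practice is often a multisine, a shift-register sequence, or the output of a generator with a short seed. Under linear time-invariant feedback this is harmless, because the number of spectral lines needed depends only on the dimensions. A nonlinear policy can do more. Even without memory of its own, it can write information into the state of the plant, read it back one step later, and use it to predict and cancel $\eta_t$.

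*Questions: can the i.i.d. excitation be replaced by a deterministic one, or by one with few random bits? If so, how long must the period or the seed be?*

**Contributions.** The answers depend on one number $V$, which we call the capacity of the plant. For noise uniform on $\mathbb W$ and states confined to $\mathbb X$, it is $\mathrm{vol}(\mathbb X)/\mathrm{vol}(\mathbb W)$. It is typically exponential in the state dimension.

The table summarizes the results for noise with a bounded density. Here $r$ is the seed length and $\delta$ is the failure probability. The necessary conditions are worst-case over plants and policies, and the first two assume $n,m\ge2$.

| Policy | Necessary | Sufficient |
|---|---|---|
| $\pi(x_t)$, deterministic periodic $\eta_t$ | period $>V/101$ | period $V$, up to dimensional and logarithmic factors |
| $\pi_t(x_t)$ | $r>\log\frac V\delta-10$ | $r=\log\frac V\delta+\log(n+m+\log V)+O(1)$ |
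| history-dependent | $r\gtrsim T$ for the rate $T^{-1/2}$ | i.i.d. excitation (Li et al., 2023) |

The second-order term $\log\log V$ is also necessary, up to $O(\log\log\log V)$, for a binary excitation to retain a constant fraction of its power.

The proofs rest on two facts. First, trajectories of a noisy plant under many binary excitations can be coupled so that together they visit only $O(V)$ states per step on average. Second, any $N$ binary sequences can be predicted with a vanishing error rate by a time-varying machine with $O(N(\log\log N)^2/\log N)$ states.

**Related works.**

*Identification with random excitation.* Finite-sample bounds for open-loop systems and linear policies appear in Simchowitz et al. (2018), Sarkar and Rakhlin (2019) and Dean et al. (2019). The closest work is Li et al. (2023), whose setting we adopt. Siriya et al. (2024) and Musavi et al. (2026) treat nonlinear plants in closed loop. These closed-loop guarantees use fresh randomness at every step.

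*Deterministic excitation.* Boyd and Sastry (1986) characterize parameter convergence through spectral lines. Sarker et al. (2020) give a finite-sample version and apply it with linear feedback. We know of no earlier bound on the period or the randomness needed under general nonlinear feedback. Our cancelling policies resemble the internal models of Francis and Wonham (1976), except that the model is stored in the plant.

*Pseudorandomness.* The idea that randomness can be reused against an observer with little memory comes from Nisan (1992) and Nisan and Zuckerman (1996). For branching programs of width $V$ and length $T$, the standard counting argument gives non-explicit generators with seed length $O(\log(VT/\delta))$. We also use a counting argument. However, our observer has a continuous state, our seed length does not depend on $T$, and we determine its first two terms. We borrow the halving algorithm (Littlestone, 1988) and the Poisson representation of Li and El Gamal (2018).

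**Notations.** We write $\log$ for $\log_2$, and $\|\cdot\|$ for the Euclidean or spectral norm. The $i$th coordinate of $u$ is $u^{(i)}$. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## 2. Problem formulation

Consider
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad u_t=\tilde u_t+\eta_t,\qquad t\ge1,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $x_1=\bar x+w_0$ for a fixed $\bar x$. Let $d=n+m$, $\theta_*=(A_*,B_*)$ and $z_t=(x_t,u_t)\in\mathbb R^d$. The least squares estimator $\hat\theta$ minimizes $\sum_{t=1}^T\|x_{t+1}-\theta z_t\|^2$.

An *$r$-bit excitation* is a family of $2^r$ deterministic sequences $\{\eta_t(s)\}_{t\ge1}$ with values in $[-\sigma_\eta,\sigma_\eta]^m$. The seed $s$ is drawn uniformly, independently of the noise. The excitation is *binary* if its values lie in $\{\pm\sigma_\eta\}^m$, and *deterministic* if $r=0$.

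A policy is *memoryless* if $\tilde u_t=\pi_t(x_t)$ for Borel maps $\pi_t:\mathbb R^n\to\mathbb R^m$. It is *time-invariant* if in addition $\pi_t=\pi$. A *history-dependent* policy may also use past states, inputs and excitations. The plant and the policy may depend on the family of sequences, but they are fixed before the seed is drawn.

**Assumption 2.1 (Noise).** The $w_t$ are i.i.d. with mean zero, $\|w_t\|\le w_{\max}$ and $\mathrm{cov}(w_t)\succeq\sigma_w^2I\succ0$. They have a density bounded by $f_{\max}$.

**Assumption 2.2 (Bounded trajectories).** For every seed, almost surely $x_t\in\mathbb X$ and $\|z_t\|\le b_z$ for all $t$. Here $b_z\ge\max(\sigma_w,\sigma_\eta)$, and $\mathbb X$ is a Borel set with $f_{\max}\mathrm{vol}(\mathbb X)\le V$, where $V\ge2$.

The density bound is the only substantive addition to the assumptions of Li et al. Remark 3.6 shows that it cannot be dropped. We write
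$$\bar w=\frac{w_{\max}}{\sigma_w},\qquad \Lambda=d\log\frac{2b_z^2}{\sigma_w\sigma_\eta}\ \ge d .$$

Splitting $\lambda=(\lambda_1,\lambda_2)\in\mathbb R^n\times\mathbb R^m$, we define the *retained excitation*
$$\gamma_T=\inf_{\lambda:\ \lambda_2\ne0}\ \frac{\sum_{t=1}^T(\lambda^\top z_t)^2}{T\sigma_\eta^2\|\lambda_2\|^2}.$$
This is the power left in the weakest input direction after the input is regressed on the state, relative to $\sigma_\eta^2$.

## 3. Seed length and period bounds

**Theorem 3.1 (Lower bounds).** Let $n,m\ge2$ and $0<\delta\le1/3$, and let $V$ exceed an absolute constant. The systems and policies below satisfy Assumptions 2.1 and 2.2, with $b_z$ depending only on $V$, $d$ and $\sigma_\eta$.

(i) Take any $r$-bit excitation with $r\le\log(V/\delta)-10$. There are two systems and one memoryless policy with the following property. For every $T$, every estimator has error at least $1/(\sigma_\eta V)$ with probability at least $\delta$ on one of the two systems, even if it knows the seed and the policy. For binary excitations, the error is at least $1/(12\sigma_\eta\log V)$.

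(ii) Let $q$ be an integer with $\log\log V\le q\le\frac12\sqrt{\log V}$. Take any binary $r$-bit excitation with
$$r\le\log(V/\delta)+\log\log V-2\log q-15 .$$
There are a system and a memoryless policy such that, with probability at least $\delta$, we have $\gamma_T\le96/q$ for all $T\ge q\log V$.

(iii) Take any deterministic excitation of period at most $V/101$. There are a system and a time-invariant policy such that $u_t^{(1)}=0$ for all $t$. The data then do not depend on the first column of $B_*$.

**Theorem 3.2 (Upper bounds).** Fix $n,m\ge1$, the parameters $V,b_z,\sigma_w,\sigma_\eta$, and $0<\delta\le1/3$. Let
$$T_0=C\Big(m^2+\bar w^2+\log\frac1\delta\Big)\Big(\Lambda+\log\frac V\delta\Big).$$

(i) There is a binary $r$-bit excitation with
$$r\le\log(V/\delta)+\log(d+\log V)+C$$
that has the following property. For every system and memoryless policy satisfying Assumptions 2.1 and 2.2, and every $T\ge T_0$, with probability at least $1-\delta$,
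$$\gamma_T\ge\frac1{64}\qquad\text{and}\qquad\|\hat\theta-\theta_*\|\lesssim\frac{\bar w\,b_z}{\sigma_\eta}\sqrt{\frac{\Lambda+\log(1/\delta)}{T}}.\tag{1}$$

(ii) There is a deterministic binary excitation of period $P\lesssim m^2V(\Lambda+\log V)^2$ with the same property for time-invariant policies and $T\ge\max(T_0,P)$.

**Proposition 3.3 (History-dependent policies).** For any $r$-bit excitation with $r\ge1$, some bounded history-dependent policy makes $u_t^{(1)}$ nonzero at most $r$ times, and gives $\gamma_T\le4r/T$. For $n=m=1$, there are two systems satisfying Assumptions 2.1 and 2.2 under this policy such that, for every $T$, every estimator has error at least $1/(40\sigma_\eta\sqrt r)$ with probability at least $1/3$ on one of them.

The proof of the proposition is in Appendix B.

The error bound in (1) has the form of Theorem 3.1 of Li et al., with $\bar w$ in place of their polynomial prefactor. For memoryless policies, their guarantee therefore survives with a number of random bits that does not grow with $T$. For their full policy class it does not, by Proposition 3.3.

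The two theorems nearly coincide. Suppose that $n,m\ge2$ and $d\le\log V$, and take $q=\lceil\log\log V\rceil$. As $V\to\infty$, the least seed length of a binary excitation that guarantees $\gamma_T\ge1/64$ for large $T$, with failure probability below $\delta$, is
$$\log V+\log\log V+\log(1/\delta)\pm O(\log\log\log V).$$
The term $\log\log V$ concerns the retained excitation. For consistency alone, our lower bound is the one in Theorem 3.1(i).

### 3.1 Proof of Theorem 3.1

By rescaling the input, we may take $\sigma_\eta=1$. Let $p=\min(n,m)$, let $A_*=0$, and let $w_t$ be uniform on $[-\frac12,\frac12]^n$. The matrix $B_*$ has $(1,1)$ entry $\alpha\in[0,1]$, has $(i,i)$ entry $1/p$ for $2\le i\le p$, and is zero elsewhere.

An *$M$-state machine* works as follows. At time $t$ it is in a state $a_t$ and issues a guess $\hat\eta_t\in[-1,1]$, which is a function of $(t,a_t)$. Its next state is a function of $t$, $a_t$ and an alarm bit.

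**Lemma 3.4 (The plant as a memory).** Let $M\le V/101$. For every $M$-state machine there is a memoryless policy, independent of $\alpha$, that runs the machine with
$$u_t^{(1)}=\eta_t^{(1)}-\hat\eta_t\qquad\text{and alarm}\qquad\{|x_{t+1}^{(1)}|>1/2\}.$$
Assumption 2.2 holds for all $\alpha\in[0,1]$. If $\alpha=1$, the alarm has conditional probability $\min(1,|u_t^{(1)}|)$. The policy is time-invariant if the machine is.

*Proof.* Write $M=M_2\cdots M_p$, allowing factors equal to one. Identify the machine states with an $M_2\times\dots\times M_p$ grid of spacing $1+3/p$, based at the origin, in coordinates $2,\dots,p$.

Set $\tilde u_t^{(1)}=-\hat\eta_t$, set coordinates $2,\dots,p$ of $\tilde u_t$ to $p$ times the grid point $a_t$, and set the rest to zero. Each of the coordinates $2,\dots,p$ of $x_{t+1}$ is then within $1/2+1/p$ of that grid point. This is less than half the spacing. So the policy recovers $a_t$ from $x_{t+1}$ by rounding, reads the alarm, and computes $a_{t+1}$. We let $\bar x$ encode an initial state $a_0$ with no alarm.

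The states stay in a box of volume at most $5M(1+3/p)^{p-1}\le5e^3M\le V$, and $f_{\max}=1$. Also $\|z_t\|\lesssim d^{3/2}V$. The alarm probability follows from $x_{t+1}^{(1)}=\alpha u_t^{(1)}+w_t^{(1)}$. ∎

**Part (iii).** Let $P$ be the period. The machine counts modulo $P$, ignores the alarm, and guesses $\eta_t^{(1)}$ exactly.

For example, take $n=m=9$ and $M_i=16$. The state box is less than 22 times as wide as the noise box in each direction. Yet a static piecewise constant policy cancels any sequence of period at most $2^{32}$ on the first input, including the maximal-length sequence of a 32-bit shift register.

**Part (i).** Let $M=\lfloor V/101\rfloor\ge V/202$. List $\min(M,2^r)$ seeds and call them candidates. The seed is a candidate with probability $\min(1,M2^{-r})\ge3\delta$.

The machine guesses according to its current candidate and moves cyclically to the next candidate at each alarm. Let $\alpha=1$ and suppose the seed is a candidate. No alarm occurs once the machine reaches that seed, so there are fewer than $M$ alarms in total. Since $|u_t^{(1)}|\le2$, each alarm probability is at least $|u_t^{(1)}|/2$. Hence
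$$\mathbb E\Big[\sum_{t\ge1}|u_t^{(1)}|\ \Big|\ s\Big]\le E_0:=2M .$$

For a binary excitation, a different machine does better. With binary guesses, an alarm occurs exactly when the guess is wrong, so the machine learns $\eta_t^{(1)}$. Its state is the set of candidates consistent with the past, which takes at most $M$ values at each time. It guesses by majority. Each mistake at least halves this set, so we may take $E_0=2\log V$. Here and below, transitions that no candidate uses are defined arbitrarily.

Now compare $\alpha=1$ with $\alpha=1-\Delta$, where $\Delta=1/(3E_0)$, under the same policy and candidate seed. From a common $z_t$, the two laws of $x_{t+1}$ are within $\Delta|u_t^{(1)}|$ in total variation. Coupling them step by step shows that the laws of the entire trajectories are within $\Delta E_0=1/3$.

Thus, for any estimator, the two probabilities of an error of at least $\Delta/2$ sum to at least $2/3$. After averaging over the seed, they sum to at least $2\delta$. Finally, $\Delta/2=1/(6E_0)$, which gives both stated bounds.

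**Part (ii).** Here the machine must handle more candidates than it has states.

**Lemma 3.5 (Prediction with few states).** Let $N$ exceed an absolute constant, let $L=\lfloor\frac12\log N\rfloor$, and let $q$ be an integer with $\log L\le q\le\sqrt L$. For any $N$ infinite binary sequences, there is a time-varying machine with at most $20q^2N/L$ states that guesses each bit before reading it. On each sequence, it makes at most $12L$ mistakes in each of the consecutive windows of length $qL$.

The proof is in Appendix A.

Take $N=\lfloor2^{-14}V\log V/q^2\rfloor$. For large $V$ we have $\frac14\log V\le L\le\log V$, so the lemma applies. It uses at most $80\cdot2^{-14}V\le V/202$ states.

The hypothesis on $r$ gives $2^r\le N/\delta$. Choose $\min(N,2^r)$ seeds, repeating some if necessary to obtain $N$ sequences. The true seed is among them with probability at least $\delta$. Apply Lemma 3.5 to their first coordinates, and run the machine by Lemma 3.4 with $\alpha=1$.

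For $T\ge qL$, the first $T$ steps meet at most $2T/(qL)$ windows, so they contain at most $24T/q$ mistakes. We have $(u_t^{(1)})^2=4$ at a mistake and $u_t^{(1)}=0$ otherwise. Hence $\gamma_T\le96/q$. ∎

**Remark 3.6.** Suppose instead that $w_t$ is uniform on $\{\pm\frac12\}^n$, which Li et al. allow, and that the excitation is binary. Use the plant above with $p=2$. Any number in $[0,\frac12)$ written into the second coordinate can be read back exactly modulo $\frac12$. So the plant can run machines of any size with a fixed $b_z$, and a memoryless policy achieves $\gamma_T\le4r/T$ for every $r$.

### 3.2 Proof of Theorem 3.2

Let $\epsilon=\sigma_w\sigma_\eta/(42b_z^2)$. Let $\mathcal N=-\mathcal N$ be an $\epsilon$-net of the unit sphere of $\mathbb R^d$ with $|\mathcal N|\le2(3/\epsilon)^d$.

There are vectors $h_1,\dots,h_H\in\{\pm1\}^m$, with $H\le4m^2$, such that a uniformly chosen one has four-wise independent uniform coordinates (Alon et al., 1986). Therefore, for all $v\in\mathbb R^m$,
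$$\frac1H\sum_j(v^\top h_j)^2=\|v\|^2,\qquad\frac1H\sum_j(v^\top h_j)^4\le3\|v\|^4.\tag{2}$$

Our excitations consist of blocks of length $\ell$. A block with starting time $t_0$, direction $h$ and word $c\in\{\pm1\}^\ell$ uses $\eta_t=\sigma_\eta c_ih$ at time $t=t_0+i-1$. Put $g_t(x)=(x,\pi_t(x))$. Call the block *bad* if its $\ell$ states lie in $\mathbb X$ and, for some $\mu\in\mathcal N$,
$$c_i\,\mu^\top g_t(x_t)>0\quad\text{at more than }3\ell/4\text{ of its steps}.$$
Call $c$ *vulnerable* for $(t_0,h)$ if, for some $y\in\mathbb R^n$, the block started from $x_{t_0}=y+w_{t_0-1}$ is bad with probability greater than $1/36$.

**Lemma 3.7 (Few words are vulnerable).** For suitable absolute constants $C_1,C_2$ and any $N\ge1$, let
$$k=\lceil C_1V(d+\log V)\rceil,\qquad K=72k,\qquad\ell=\lceil C_2(d+\log(kN|\mathcal N|))\rceil .$$
There are words $c^1,\dots,c^N\in\{\pm1\}^\ell$ with the following property. For every system with $f_{\max}\mathrm{vol}(\mathbb X)\le V$, every memoryless policy and every $(t_0,h)$, the word $c^s$ is vulnerable for fewer than $K$ indices $s$.

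We prove this in Section 3.3 and first derive the theorem.

**Step 1: the excitations.** For part (i), let $N=2^r$ be the least power of two with $N\ge180K/\delta$. This gives the stated bound on $r$. Seed $s$ uses the word $c^s$ in every block, and the directions cycle through $h_1,\dots,h_H$.

For part (ii), let $N=36K$. One period consists of $NH$ blocks, one for each pair $(c^s,h_j)$. In this case $\ell\lesssim\Lambda+\log V$, so $P=NH\ell$ satisfies the stated bound.

In both cases $\ell\lesssim\Lambda+\log(V/\delta)$, and $T$ is at least one period. Let $Q$ be the number of blocks in the complete periods up to time $T$. Then $Q\ell\ge T/2$.

**Step 2: few blocks are bad.** In part (i), each block is vulnerable for fewer than $K$ seeds. So at most $36K\le\delta N/5$ seeds are vulnerable in more than $Q/36$ blocks. We condition on any other seed.

In part (ii), vulnerability does not depend on $t_0$, because the policy is time-invariant. So again at most $Q/36$ blocks use a vulnerable word.

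Each remaining block is bad with probability at most $1/36$, conditionally on $w_0,\dots,w_{t_0-2}$. These variables determine all earlier blocks. By the Azuma–Hoeffding inequality, at most $Q/12$ blocks are bad in total, except with probability $e^{-2Q/36^2}\le\delta/5$.

**Step 3: the inputs are excited.** Fix $\lambda\in\mathcal N$ and a block that is not bad, with $\lambda_2^\top h\ne0$. Within the block,
$$\lambda^\top z_t=\lambda^\top g_t(x_t)+\sigma_\eta c_i\lambda_2^\top h .$$
The states lie in $\mathbb X$, so we may apply the definition with $\mu=-\mathrm{sign}(\lambda_2^\top h)\lambda$. It shows that at $\ell/4$ or more steps, the two terms do not have opposite signs. At those steps $|\lambda^\top z_t|\ge\sigma_\eta|\lambda_2^\top h|$.

By (2), the sum of $(\lambda_2^\top h)^2$ over all $Q$ blocks is $Q\|\lambda_2\|^2$. By (2) and Cauchy–Schwarz, the bad blocks contribute at most $\sqrt{(Q/12)\,3Q}\,\|\lambda_2\|^2=Q\|\lambda_2\|^2/2$. Define the seminorm $\nu(\lambda)=(T^{-1}\sum_{t\le T}(\lambda^\top z_t)^2)^{1/2}$. We obtain
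$$\nu(\lambda)\ge\sigma_\eta\|\lambda_2\|/4\qquad\text{for all }\lambda\in\mathcal N.\tag{3}$$

**Step 4: the states are excited.** This step follows a standard argument (Sarkar and Rakhlin, 2019). We use Theorem 1 of Abbasi-Yadkori et al. (2011), combined with a $1/2$-net of the unit sphere of $\mathbb R^n$, in the following form.

Let $\omega_t$ be i.i.d. copies of the noise. Let $y_t$ be vectors of dimension at most $d$, determined by $\omega_1,\dots,\omega_{t-1}$ and independent initial data, with $\|y_t\|\le b_z$. For $\rho>0$, with probability at least $1-\delta/5$,
$$\Big\|\Big(\rho TI+\sum_{t\le T}y_ty_t^\top\Big)^{-1/2}\sum_{t\le T}y_t\omega_t^\top\Big\|^2\le\beta_\rho^2:=4w_{\max}^2\Big[d\ln\Big(1+\frac{b_z^2}\rho\Big)+2\ln\frac{5^{n+1}}\delta\Big].\tag{4}$$
For both values of $\rho$ used below, $\beta_\rho^2\lesssim w_{\max}^2(\Lambda+\log(1/\delta))$.

Write $x_t=y_t+w_{t-1}$. Since $y_t$ is a conditional mean of $x_t$, we have $\|y_t\|\le b_z$. Apply (4) with $\omega_t=w_{t-1}$ and $\rho=\sigma_w^2/8$. For every unit vector $v$,
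$$2\Big|\sum_t(v^\top y_t)(v^\top w_{t-1})\Big|\le\beta_\rho^2+\rho T+\sum_t(v^\top y_t)^2 .$$
The matrix Chernoff bound (Tropp, 2012) gives $\sum_tw_{t-1}w_{t-1}^\top\succeq(T\sigma_w^2/2)I$, except with probability $ne^{-T/(8\bar w^2)}\le\delta/5$. Since $T\ge T_0$, we also have $\beta_\rho^2\le T\sigma_w^2/8$. Expanding the square yields
$$\sum_{t\le T}(v^\top x_t)^2\ge T\sigma_w^2/4.\tag{5}$$

**Step 5: conclusion.** Note that $\nu(\lambda)\le b_z\|\lambda\|$. For $\lambda\in\mathcal N$, inequalities (3) and (5) give
$$\|\lambda_2\|\le\frac{4\nu(\lambda)}{\sigma_\eta},\qquad\frac{\sigma_w}2\|\lambda_1\|\le\nu(\lambda)+b_z\|\lambda_2\|\le\frac{5b_z\nu(\lambda)}{\sigma_\eta}.$$
Since $1\le\|\lambda_1\|+\|\lambda_2\|$, we get $\nu(\lambda)\ge\sigma_w\sigma_\eta/(14b_z)=3\epsilon b_z$ on $\mathcal N$. Hence $\nu(\lambda)\ge2\epsilon b_z$ on the whole sphere.

For any unit $\lambda$, applying (3) at the nearest net point now gives
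$$\sigma_\eta\|\lambda_2\|/4\le\nu(\lambda)+2\epsilon b_z\le2\nu(\lambda).$$
Thus $\gamma_T\ge1/64$.

Finally, $G=\sum_{t\le T}z_tz_t^\top\succeq\rho TI$ with $\rho=(2\epsilon b_z)^2=(\sigma_w\sigma_\eta/(21b_z))^2$. Apply (4) with $y_t=z_t$ and $\omega_t=w_t$ to obtain
$$\|\hat\theta-\theta_*\|=\Big\|G^{-1}\sum_tz_tw_t^\top\Big\|\le\sqrt{\frac2{\rho T}}\ \beta_\rho .$$
This is (1). The five exceptional events have total probability at most $\delta$. ∎

### 3.3 Proof of Lemma 3.7

We first construct words that defeat finite programs, and then reduce the plant to such a program.

A *program* consists of nonempty finite layers $U_1,\dots,U_\ell$, maps $\phi_i:U_i\times\{\pm1\}\to U_{i+1}$ for $i<\ell$, and a vector $g(v)\in\mathbb R^d$ at each node $v$. Its size is $\sum_i|U_i|$. A word $c$ and a start node $v_1$ define a path $v_{i+1}=\phi_i(v_i,c_i)$. The program *explains* $c$ if, for some start node and some $\mu\in\mathcal N$, we have $c_i\mu^\top g(v_i)>0$ for more than $3\ell/4$ indices $i$.

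**Lemma 3.8.** Suppose that
$$k\ln(kN|\mathcal N|)+3D(d+\ln k)<k\ell/13.\tag{6}$$
Then there are words $c^1,\dots,c^N$ such that no program of size at most $D$ explains $c^s$ for $k$ distinct indices $s$.

*Proof.* Draw all letters independently and uniformly. If a program explains $k$ words, delete the nodes outside their $k$ paths and redirect unused transitions. Each layer then has at most $k$ nodes.

Fix the $k$ indices, their vectors $\mu_s$, their start nodes, the layer sizes and the maps $\phi_i$. Since $\ell\le D$, there are at most $(kN|\mathcal N|)^kk^{3D}$ choices. The vectors $g(v)$ remain free.

Reveal the letters one position at a time. For $v\in U_i$, the set $S_v$ of indices whose paths visit $v$ is determined by the earlier letters. Let
$$Z_v=\max_{g\in\mathbb R^d}\#\{s\in S_v:\ c_i^s\,\mu_s^\top g>0\}.$$
Homogeneous halfspaces have VC dimension $d$. By the Sauer–Shelah lemma, the number of patterns $(\mathbb 1\{\mu_s^\top g>0\})_{s\in S_v}$ is at most
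$$\sum_{j\le d}\binom{|S_v|}j\le20^de^{|S_v|/20}.$$
For each pattern, the number of agreeing letters is binomial with parameter $1/2$. Therefore
$$\mathbb E\big[e^{Z_v}\mid\text{earlier letters}\big]\le20^de^{|S_v|/20}\Big(\frac{1+e}2\Big)^{|S_v|}\le e^{3d+0.671|S_v|}.$$

Within a layer the sets $S_v$ are disjoint, so the $Z_v$ are conditionally independent. Iterating over the layers gives $\mathbb E\exp(\sum_vZ_v)\le e^{3dD+0.671k\ell}$.

Explaining all $k$ words requires $\sum_vZ_v>3k\ell/4$. This has probability at most $e^{3dD-k\ell/13}$. By (6), the union bound over all choices is less than one. ∎

Take $D=72(3V\ell+K/5)\le216V\ell+1037k$. The left side of (6) is then at most
$$648V\ell(d+\ln k)+k\big[\ln(kN|\mathcal N|)+3111(d+\ln k)\big].$$
The first term is at most $k\ell/30$ when $C_1$ is large. The second is at most $k\ell/30$ when $C_2$ is large. So (6) holds, and we fix the words given by Lemma 3.8.

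Suppose that $K$ indices are vulnerable for some $(t_0,h)$, with witnesses $y^s$. We couple their $K$ blocks so that few distinct states occur.

**The coupling.** Let $f$ be the noise density. For each $i\le\ell$, take an independent unit-rate Poisson process of points $(\xi,\upsilon,\tau)$ in $\mathbb R^n\times[0,f_{\max}]\times[0,\infty)$. Given a center $y\in\mathbb R^n$, select the point with the least $\tau$ among those with $\upsilon<f(\xi-y)$. Call its first component $\xi_i(y)$.

The region $\{(\xi,\upsilon):0\le\upsilon<f(\xi-y)\}$ has measure one. So $\xi_i(y)$ has the law of $y+w_t$, and the selected $\tau$ is standard exponential. On average, at most $2V$ points have $\xi\in\mathbb X$ and $\tau\le2$. Hence every finite set $Y$ of centers satisfies
$$\mathbb E\,|\xi_i(Y)\cap\mathbb X|\le2V+e^{-2}|Y|.\tag{7}$$

Let $F_i(x,c)=A_*x+B_*(\pi_{t_0+i-1}(x)+\sigma_\eta ch)$ for $c=\pm1$, and define
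$$X_1^s=\xi_1(y^s),\qquad X_{i+1}^s=\xi_{i+1}\big(F_i(X_i^s,c_i^s)\big).$$
Each sequence $X^s$ has the law of the states in the corresponding block.

**The size of the program.** Let $U_i$ be the set of values $X_i^s$ over those $s$ whose first $i$ states lie in $\mathbb X$. These trajectories use at most $2|U_i|$ centers at the next step. By (7),
$$\mathbb E|U_1|\le2V+e^{-2}K,\qquad\mathbb E|U_{i+1}|\le2V+2e^{-2}\,\mathbb E|U_i| .$$
Summing and rearranging gives
$$\mathbb E\sum_i|U_i|\le\frac{2V\ell+e^{-2}K}{1-2e^{-2}}\le3V\ell+\frac K5 .$$
By Markov's inequality, $\sum_i|U_i|>D$ has probability at most $1/72$.

**The contradiction.** The number of bad blocks is at most $K$, and its mean exceeds $K/36=2k$. It is therefore at least $k$ with probability greater than $k/K=1/72$. So some outcome has at least $k$ bad blocks and $\sum_i|U_i|\le D$.

For this outcome, let $\phi_i(x,c)=\xi_{i+1}(F_i(x,c))$ whenever this point lies in $U_{i+1}$, and define $\phi_i$ arbitrarily otherwise. Attach the vector $g_{t_0+i-1}(x)$ to each $x\in U_i$. This program has size at most $D$ and explains $k$ words, which contradicts Lemma 3.8. ∎

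## 4. Applications to safe learning with RMPC

Consider a constrained linear quadratic problem with bounded constraint sets $\mathbb X$ and $\mathbb U$. The RMPC controller reviewed by Li et al. solves an optimization problem whose data are the current state and a fixed model. It is therefore a time-invariant policy. With a prescribed reference signal, it is time-varying but still memoryless.

**Corollary 4.1.** Let the noise be uniform on a set $\mathbb W$ and satisfy Assumption 2.1. Suppose that a memoryless RMPC policy keeps $x_t\in\mathbb X$ and $u_t\in\mathbb U$ for all disturbances in $\mathbb W$ and all excitations in $[-\sigma_\eta,\sigma_\eta]^m$. Set $V=\max(2,\mathrm{vol}(\mathbb X)/\mathrm{vol}(\mathbb W))$. Then the guarantee of Theorem 3.2(i) holds for this policy. If the policy is time-invariant, the guarantee of Theorem 3.2(ii) also holds.

*Proof.* Constraint satisfaction gives Assumption 2.2, and $f_{\max}=1/\mathrm{vol}(\mathbb W)$. ∎

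For instance, if $\mathbb X=\kappa\mathbb W$ with $\kappa\ge2$, the seed has at most
$$n\log\kappa+\log(m+n\log\kappa)+\log(1/\delta)+C$$
bits. Adaptive RMPC stores a model estimate, so it is history-dependent and is not covered by the corollary.

## 5. Conclusion

Linear and nonlinear policies give similar identification rates under i.i.d. excitation, but they differ sharply in how far that assumption can be relaxed. For noise with a bounded density, the worst-case plant gives a memoryless policy about $V$ states of memory. This determines both the period needed by a deterministic excitation and the seed length needed by a random one.

Several questions remain. The two seed length bounds differ by $O(\log\log\log V)$ bits when $d\le\log V$, and Theorem 3.1 needs two states and two inputs. Our words are obtained by the probabilistic method with large constants, so an explicit construction would be useful. Finally, our cancelling policies are designed for that purpose, and we do not know how much of the capacity a typical RMPC policy can use.

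## Appendix A. Proof of Lemma 3.5

Call the indices of the $N$ sequences seeds. The machine restarts in each window, so we consider the times $t=1,\dots,qL$.

We construct partitions $\mathcal P_t$ of the seeds, starting from the one-class partition. Seeds that share a class of $\mathcal P_t$ and have the same bit at time $t$ will share a class of $\mathcal P_{t+1}$. The classes can therefore serve as machine states. The machine guesses the majority bit of its class, with ties broken arbitrarily.

The idea is to merge seeds that will agree for the next $L$ steps, and to let later bits separate them again. We use many different merge sizes, so that few classes are close to full separation at any one time. Put $J=\lfloor L/q\rfloor$, so that $\sqrt L-1\le J\le L/2$ and $J\ge L/(2q)$.

**Construction.** We use the following terms.

- A *cell* at time $t$ is a maximal set of seeds with the same bits at times $1,\dots,t-1$. It is *small* if it has fewer than $L$ seeds, and *large* otherwise.
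- The *route* of a cell is a string of $L$ future bits. Each bit is the majority bit among the members that have followed the route so far.
- A *bus* formed at time $t$ is a union of small cells with a common route. These cells are its *passengers*, and their seeds *board* at time $t$.
- A *party* is the set of all seeds on a bus that have produced a given string since boarding. It is *mixed* if it meets at least two passengers. It is *on route* if the string is a prefix of the route.

Every class will be a large cell or a party. To form $\mathcal P_t$, split each class of $\mathcal P_{t-1}$ by the bit at time $t-1$. Keep the large cells, and keep the parties that are mixed or on route.

Every other piece is a small cell. Indeed, a party that meets only one passenger consists of all members of that passenger with a given continuation. These small cells board now, as follows.

Group them by route. A group of $G$ cells receives $J$ levels of buses, with
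$$R_j=2^{j-1}\lceil G4^{-J}\rceil$$
buses at level $j=1,\dots,J$. Each cell is assigned to one bus of its group, and the nonempty buses become classes. There are at most $2^L$ routes, so at most $N2^{-J}+2^{J+L}$ buses are formed at each time.

**Choice of the assignment.** Let $N_t$ be the number of seeds boarding at time $t$. For $t'>t$, let $X_{t,t'}$ count the mixed parties at time $t'$ on the buses formed at time $t$. Given the earlier choices, it depends only on the assignment at time $t$. We claim that some assignment satisfies
$$\text{each bus has at most }4^J\text{ passengers},\qquad X_{t,t'}\le3N_t/J+N^{2/3}\quad\text{for }t<t'\le qL.\tag{8}$$

Assign each cell independently to a uniform level, and then to a uniform bus at that level. The number of passengers on a bus is binomial with mean at most $4^J/J$. It exceeds $4^J$ with probability at most $(e/J)^{4^J}$.

Next fix a group and a string of length $t'-t$. Suppose that $I$ cells of the group contain a seed producing this string. The expected number of buses carrying at least two of these cells is at most
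$$\sum_{j=1}^J\min\Big(R_j,\ \frac{I^2}{2J^2R_j}\Big)\le\frac{3I}J .$$
To see this, split the sum at $R_j=I/J$ and sum two geometric series.

The numbers $I$, over all groups and strings, add up to at most $N_t$. Thus $\mathbb EX_{t,t'}\le3N_t/J$. Moving one cell changes $X_{t,t'}$ by at most $L$. By McDiarmid's inequality, $X_{t,t'}$ exceeds its mean by $N^{2/3}$ with probability at most $\exp(-2N^{1/3}/L^2)$.

A union bound over at most $2N$ buses and $qL$ times proves (8) for large $N$. We fix such an assignment at each time in turn.

**Number of boardings.** Suppose that a seed boards again within $L$ steps of its previous boarding. Then it must have left its route. At the first deviation, its cell shrank by at least half. This can happen at most $\log L$ times, because the cell was already small at the first boarding.

There are at most $q$ longer gaps between boardings. So each seed boards at most $1+q+\log L\le3q$ times, and $\sum_tN_t\le3qN$.

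**Number of states.** At any time there are at most $N/L$ large cells, and each bus has at most one party on route. By (8), the number of classes is at most
$$\frac NL+\frac{9qN}J+qL\big(N^{2/3}+N2^{-J}+2^{J+L}\big).$$
The second term is at most $18q^2N/L$. The third is $o(N/L)$, since $J\ge\sqrt L-1$ and $2^{J+L}\le N^{3/4}$. The total is at most $20q^2N/L$ for large $N$.

**Number of mistakes.** Each mistake at least halves the class of the seed. The class grows only at a boarding, and then to at most $4^JL$ seeds. So the number of mistakes is at most
$$\log N+3q(2J+\log L)\le(2L+2)+6L+3q^2\le12L .\qquad∎$$

## Appendix B. Proof of Proposition 3.3

Take $\sigma_\eta=1$. The policy keeps the set of seeds consistent with the past excitations. On the first input, it subtracts the most common value of $\eta_t^{(1)}$ in that set. Its other nominal inputs are zero.

Whenever $u_t^{(1)}\ne0$, the set shrinks by at least half, so this happens at most $r$ times. Hence $\sum_t(u_t^{(1)})^2\le4r$, and $\gamma_T\le4r/T$.

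Now let $n=m=1$, $A_*=0$, $\bar x=0$ and $B_*\in\{0,\Delta\}$, where $\Delta=1/(20\sqrt r)$. Let the noise have density $f(w)=2\cos^2(\pi w)$ on $[-\frac12,\frac12]$. Since $\int((\sqrt f)')^2=\pi^2$, the Hellinger affinity between $f$ and its shift by $a$ is at least $1-\pi^2a^2/2$.

Given the seed, the inputs are deterministic and the same for both systems, and the states are independent. The affinity between the two trajectory laws is therefore at least $1-2\pi^2r\Delta^2>0.95$. Their total variation distance is at most $\sqrt{1-0.95^2}<1/3$. The two probabilities of an error of at least $\Delta/2$ thus sum to at least $2/3$, and averaging over the seed completes the proof. ∎
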